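\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\Prob}{\mathrm{P}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Pb}{\bar{\Phi}}

\begin{document}

\title[The closed-form sensitivity value]{On Finite-Sample Validity of the Closed-Form Sensitivity Value}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The sensitivity value of a pair-matched observational study has a closed-form approximation, obtained by replacing Rosenbaum's $p$-value upper bound with a normal tail probability $\Pb(z)$. We prove that this replacement is conservative, with no correction of any kind, when $\Gamma>1$ and $z\ge\{8+6/(\Gamma-1)\}^{1/2}$. This holds for every signed score statistic and every sample size. In that range the closed form is a lower bound on the exact sensitivity value, and the factor $2e^3/9$ in Pinelis's tail inequality for weighted Bernoulli sums drops to its optimal value $1$. The sign test shows that the constant $8$ cannot be lowered below $4$, and $4$ is the exact threshold in large samples with no dominant score. We also find the worst-case excess over the normal tail to leading order as $z\to\infty$, uniformly in $\Gamma\ge1$. At $\Gamma=1$ the worst ratio over deviates of at least $z$ is $1+(3+o(1))/z^2$.
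\end{abstract}

\maketitle

\section{Introduction}

A sensitivity analysis of a pair-matched study reports the largest $p$-value $\overline p_\Gamma$ that is compatible with a hidden bias of magnitude $\Gamma$ \citep[Chapter 4]{rosenbaum}. The sensitivity value $\Gamma^*$ is the bias at which this bound reaches the significance level $\alpha$. \citet{zhao} named this quantity and derived a closed-form approximation $\hat\Gamma$ from the central limit theorem. The error was shown to be asymptotically negligible, and its size in finite samples was assessed by simulation.

The sign of the error matters, because a study with $\hat\Gamma>\Gamma^*$ claims more robustness than it has. Consider $41$ pairs, the size of Zhao's microarray example, and suppose that the sign test is used and all the differences are positive. At $\alpha=0.05$ the closed form gives $\hat\Gamma=15.15$, whereas $\Gamma^*=13.19$. At $\alpha=10^{-4}$ the order is reversed: $\hat\Gamma=2.96$ and $\Gamma^*=3.97$.

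The goal of this paper is to determine when $\hat\Gamma\le\Gamma^*$ holds whatever the scores and the sample size. Two effects compete. Discreteness can raise $\overline p_\Gamma$ above the normal tail. Hidden bias skews the bounding distribution to the left, which lowers its far right tail. We show that the second effect always wins beyond an explicit threshold. With $z=\Pb^{-1}(\alpha)>0$ and $\hat\Gamma>1$,
\[
 z^2\ge 8+\frac{6}{\hat\Gamma-1}\quad\Longrightarrow\quad\hat\Gamma\le\Gamma^*,
\]
and the implication is false if $8$ is replaced by any number below $4$. Table~\ref{tab:levels} gives the numerical consequences.

\begin{table}[t]
\centering
\caption{When the closed form is a lower bound on the sensitivity value. The last row is the two-sided Bonferroni level for $12{,}600$ genes.}
\label{tab:levels}
\begin{tabular}{|l|c|c|c|}
\hline
 & & fails for the sign test in & holds for all scores and\\
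one-sided $\alpha$ & $z$ & large samples if $\hat\Gamma\to\Gamma$ with & all sample sizes if\\
\hline
$0.05$ & $1.645$ & $1<\Gamma<\infty$ & --\\
$0.025$ & $1.960$ & $1<\Gamma<\infty$ & --\\
$0.005$ & $2.576$ & $1<\Gamma\le3.27$ & not determined\\
$0.001$ & $3.090$ & $1<\Gamma\le2.08$ & $\hat\Gamma\ge4.88$\\
$0.0001$ & $3.719$ & $1<\Gamma\le1.61$ & $\hat\Gamma\ge2.03$\\
$0.05/25{,}200$ & $4.613$ & $1<\Gamma\le1.34$ & $\hat\Gamma\ge1.46$\\
\hline
\end{tabular}
\end{table}

Section~\ref{sec:review} reviews the sensitivity value. Section~\ref{sec:main} states the lower bound and the examples that limit it, and relates them to known tail inequalities. Section~\ref{sec:levels} considers the choice of significance level, and Section~\ref{sec:discussion} describes what remains open. All proofs are in the appendix.

\section{Review: Sensitivity Value}\label{sec:review}

There are $I$ matched pairs with treated-minus-control differences $Y_1,\dots,Y_I$. Pair $i$ receives a score $q_i\ge0$ that depends only on the absolute differences and is zero if $Y_i=0$. We assume that some score is positive. The signed score statistic and its scale parameter are
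\[
 T=\frac{\sum_i q_i1_{Y_i>0}}{\sum_i q_i},\qquad
 \sigma_{q,I}^2=\frac{I\sum_i q_i^2}{(\sum_i q_i)^2}.
\]
In Rosenbaum's model, treatment is assigned independently across pairs, and within each pair the odds that the first subject is treated lie in $[1/\Gamma,\Gamma]$. Write
\[
 \kappa=\frac{\Gamma}{1+\Gamma},\qquad \rho=2\kappa-1=\frac{\Gamma-1}{\Gamma+1},\qquad v=\kappa(1-\kappa),
\]
and let $B_1,\dots,B_I$ be independent Bernoulli$(\kappa)$ variables. The standardized bounding variable and the observed deviate are
\[
 X=\frac{\sum_i q_i(B_i-\kappa)}{(v\sum_i q_i^2)^{1/2}},\qquad
 D_\Gamma=\frac{\sqrt I\,(T-\kappa)}{\sigma_{q,I}\sqrt v}.
\]
Under the sharp null hypothesis of no effect the scores are fixed. If the bias is at most $\Gamma$, then $D_\Gamma$ is stochastically no larger than $X$, and this bound is attained \citep[Section 4.4]{rosenbaum}. The $p$-value upper bound $\overline p_\Gamma$ is therefore $\Prob(X\ge z)$ evaluated at $z=D_\Gamma$.

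Let $\phi$ and $\Phi$ be the standard normal density and distribution function, and let $\Pb=1-\Phi$. Fix $0<\alpha<1/2$ and suppose $T>0$. Then $\overline p_\Gamma$ increases continuously and strictly from $0$ to $1$ as $\Gamma$ ranges over $(0,\infty)$, and the sensitivity value $\Gamma^*$ solves $\overline p_\Gamma=\alpha$. The deviate $D_\Gamma$ decreases in $\Gamma$, and the closed form of \citet[Section 3]{zhao} solves $\Pb(D_\Gamma)=\alpha$. It is $\hat\Gamma=\hat\kappa/(1-\hat\kappa)$, where
\[
 \hat\kappa=\frac{2IT+c^2-\sqrt{4c^2IT(1-T)+c^4}}{2(I+c^2)},\qquad c=\sigma_{q,I}\Pb^{-1}(\alpha).
\]
Consequently,
\begin{equation}\label{eq:sign}
 \Gamma^*-\hat\Gamma\ \text{ has the sign of }\ \alpha-\Prob\{X\ge\Pb^{-1}(\alpha)\},\ \text{ computed at }\Gamma=\hat\Gamma.
\end{equation}

\section{Lower bound of sensitivity value}\label{sec:main}

\subsection{Finite samples}

Our main result is a Gaussian tail bound with no multiplicative constant and no continuity correction.

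\begin{theorem}\label{thm:main}
Let $\Gamma>1$ and $z\ge\{8+6/(\Gamma-1)\}^{1/2}$. For every $I$ and all nonnegative scores, not all zero,
\[
 \Prob(X\ge z)\le\Pb(z).
\]
\end{theorem}

Equal scores approach equality as $I\to\infty$. Thus, in this range, the supremum of $\Prob(X\ge z)$ over all sample sizes and scores is exactly $\Pb(z)$. Nothing is assumed about the relative sizes of the scores, so the theorem covers, for example, the permutational $t$-test when a few outlying pairs dominate. By \eqref{eq:sign} and Rosenbaum's bound, it has the following consequence.

\begin{corollary}\label{cor:main}
Let $z=\Pb^{-1}(\alpha)>\sqrt8$ and $\Gamma_\alpha=1+6/(z^2-8)$. Whenever $\hat\Gamma\ge\Gamma_\alpha$, we have $\Gamma^*\ge\hat\Gamma$. If the sharp null hypothesis holds with bias at most $\Gamma$, where $\Gamma\ge\Gamma_\alpha$, then $\hat\Gamma\ge\Gamma$ has probability at most $\alpha$.
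\end{corollary}

The comparison of these tails with the normal tail goes back to \citet{efron} for $\Gamma=1$. In that case \citet{pinelis94} proved $\Prob(X\ge z)\le(2e^3/9)\Pb(z)$, where $2e^3/9\approx4.46$. \citet{bentkus} found the best constant valid for all $z$, which is about $3.18$. For $\Gamma>1$, the best earlier bound of this form that we know of has the constant $2e^3/9$ and follows from \citet[Section 3.1]{pinelis07}. Using it amounts to dividing $\alpha$ by $4.46$. For fixed $\alpha$ and the usual rank scores, this lowers the sensitivity value by an amount of order $I^{-1/2}$, the order of its standard deviation. Berry--Esseen bounds and the efficient concentration inequalities of \citet{austern} avoid this asymptotic loss, but they add a positive error term that depends on the sizes of the summands.

The proof of Theorem~\ref{thm:main} is by induction on $I$, a strategy used for $\Gamma=1$ by \citet{bgh}. Their step conditions on one sign, and it needs the induction hypothesis at a deviate that can be smaller than $z$. That is not available here, because the inequality is false for small deviates. We use exponential tilting to obtain a recursion that involves only larger deviates.

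\subsection{Sharpness}

Next we locate the threshold exactly in large samples. The condition on the scores is the one used for the normal approximation in \citet[Section 2]{zhao}.

\begin{theorem}\label{thm:sharp}
Fix $0<\alpha<1/2$ and let $z=\Pb^{-1}(\alpha)$. Consider a sequence of studies with $\sum_iq_i^2/\max_iq_i^2\to\infty$ and $\hat\Gamma\to\Gamma\in(1,\infty)$.
\begin{enumerate}
\item[(a)] If $z^2>4+6/(\Gamma-1)$, then eventually $\hat\Gamma<\Gamma^*$.
\item[(b)] If $z^2<4+6/(\Gamma-1)$ and the scores within each study are equal, then eventually $\hat\Gamma>\Gamma^*$.
\end{enumerate}
\end{theorem}

Sequences as in (b) exist for every $\Gamma$: use the sign test and let the proportion of positive differences tend to $\kappa$. Hence the constant $8$ in Theorem~\ref{thm:main} cannot be replaced by a number below $4$. Letting $\Gamma\downarrow1$ shows that the coefficient $6$ cannot be reduced, whatever additive constant accompanies it.

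In related work, \citet[Section 4.1]{bekerman} gave a higher-order expansion of the sensitivity value that includes a skewness term. The threshold in Theorem~\ref{thm:sharp} is the point at which skewness cancels the largest possible effect of discreteness. Its proof adapts the classical Fourier arguments of \citet{esseen} and \citet{prawitz}.

\subsection{Small biases}

The threshold diverges as $\Gamma\downarrow1$, so it is natural to ask how badly the normal tail can fail below it. Define
\[
 C_\Gamma(z)=\sup_{y\ge z}\ \sup_{I,\,q_1,\dots,q_I}\frac{\Prob(X\ge y)}{\Pb(y)}.
\]
This is the smallest factor that makes the normal approximation conservative at all deviates of at least $z$. The central limit theorem gives $C_\Gamma(z)\ge1$.

\begin{theorem}\label{thm:window}
As $z\to\infty$, uniformly over $\Gamma\ge1$,
\[
 C_\Gamma(z)=1+\frac{(3-\rho z^2)_+^2+o(1)}{3z^2}.
\]
Moreover, $C_1(z)\le\exp\{3/(z^2-21)\}$ for every $z>\sqrt{21}$.
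\end{theorem}

For $\Gamma=1$, \citet{pinelis12} proved $C_1(z)\le1+c/z$ with $c\approx14.1$. Theorem~\ref{thm:window} improves the rate to $z^{-2}$ and identifies the sharp coefficient $3$.

\section{Selecting significance levels}\label{sec:levels}

Since $1.96<2$, Theorem~\ref{thm:sharp}(b) applies at the conventional one- and two-sided $5\%$ levels for every $\Gamma>1$. At these levels, no lower limit on $\hat\Gamma$ makes the closed form conservative for all statistics. The failure is caused by the discreteness of the sign test, and the theorem does not assert it for other scores.

The situation is better when many outcomes are tested, which is also when a closed form saves the most computation. Suppose that a two-sided Bonferroni correction at family-wise level $0.05$ is applied to the $12{,}600$ genes of Zhao's example. By Corollary~\ref{cor:main}, every closed-form sensitivity value of at least $1.46$ is then a lower bound on the exact one. For any fixed $\Gamma\ge1.46$, reporting the genes with $\hat\Gamma\ge\Gamma$ in either direction controls the family-wise error rate under biases up to $\Gamma$. This is a finite-sample guarantee, although it uses a normal tail of about $2\times10^{-6}$ with only $41$ pairs.

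\section{Discussion}\label{sec:discussion}

In a randomized paired experiment, no normal critical value is large enough to be valid for all scores and all larger deviates. Allowing for hidden bias changes this. Under any fixed $\Gamma>1$, the normal tail is exactly the worst case from some point on, and we have determined the square of that point to within an additive constant of $4$.

We have not settled the finite-sample question when $z^2-6/(\Gamma-1)$ lies between $4$ and $8$. Theorem~\ref{thm:sharp} suggests that Theorem~\ref{thm:main} may hold with $4$ in place of $8$, but this is only a conjecture. Our results are also confined to pairs and to the sharp null hypothesis. With several controls, the bounding distribution can be skewed to the right, and the argument does not apply.

\begin{thebibliography}{99}

\bibitem[Austern and Mackey(2022)]{austern}
M.~Austern and L.~Mackey. Efficient concentration with Gaussian approximation. arXiv:2208.09922, 2022.

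\bibitem[Bekerman et al.(2024)]{bekerman}
W.~Bekerman, A.~Dalal, C.~del Ninno and D.~S. Small. Planning for gold: sample splitting for valid powerful design of observational studies. arXiv:2406.00866, 2024.

\bibitem[Bentkus and Dzindzalieta(2015)]{bentkus}
V.~K. Bentkus and D.~Dzindzalieta. A tight Gaussian bound for weighted sums of Rademacher random variables. \emph{Bernoulli}, 21:1231--1237, 2015.

\bibitem[Bobkov et al.(2001)]{bgh}
S.~G. Bobkov, F.~G\"otze and C.~Houdr\'e. On Gaussian and Bernoulli covariance representations. \emph{Bernoulli}, 7:439--451, 2001.

\bibitem[Efron(1969)]{efron}
B.~Efron. Student's $t$-test under symmetry conditions. \emph{J. Amer. Statist. Assoc.}, 64:1278--1302, 1969.

\bibitem[Esseen(1945)]{esseen}
C.-G. Esseen. Fourier analysis of distribution functions. \emph{Acta Math.}, 77:1--125, 1945.

\bibitem[Pinelis(1994)]{pinelis94}
I.~Pinelis. Extremal probabilistic problems and Hotelling's $T^2$ test under a symmetry condition. \emph{Ann. Statist.}, 22:357--368, 1994.

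\bibitem[Pinelis(2007)]{pinelis07}
I.~Pinelis. Exact inequalities for sums of asymmetric random variables, with applications. \emph{Probab. Theory Related Fields}, 139:605--635, 2007.

\bibitem[Pinelis(2012)]{pinelis12}
I.~Pinelis. An asymptotically Gaussian bound on the Rademacher tails. \emph{Electron. J. Probab.}, 17(35):1--22, 2012.

\bibitem[Prawitz(1972)]{prawitz}
H.~Prawitz. Limits for a distribution, if the characteristic function is given in a finite domain. \emph{Skand. Aktuarietidskr.}, 138--154, 1972.

\bibitem[Rosenbaum(2002)]{rosenbaum}
P.~R. Rosenbaum. \emph{Observational Studies}. Springer, second edition, 2002.

\bibitem[Vaaler(1985)]{vaaler}
J.~D. Vaaler. Some extremal functions in Fourier analysis. \emph{Bull. Amer. Math. Soc.}, 12:183--216, 1985.

\bibitem[Zhao(2019)]{zhao}
Q.~Zhao. On sensitivity value of pair-matched observational studies. \emph{J. Amer. Statist. Assoc.}, 114:713--722, 2019. arXiv:1702.03442.

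\bibitem[Zubkov and Serov(2013)]{zubkov}
A.~M. Zubkov and A.~A. Serov. A complete proof of universal inequalities for the distribution function of the binomial law. \emph{Theory Probab. Appl.}, 57:539--544, 2013.

\end{thebibliography}

\appendix
\section{Proofs}

Throughout, $1/2\le\kappa<1$. Discard the zero scores and rescale the others so that the numbers $w_i=vq_i^2$ sum to $1$. Then $X=\sum_iq_i(B_i-\kappa)$. Put
\[
 m(x)=1-\kappa+\kappa e^x,\quad k(x)=\log m(x)-\kappa x,\quad K(\theta)=\sum_ik(q_i\theta),\quad G(x)=\frac{vx^2}{2k(x)}.
\]
We have $k(0)=k'(0)=0$, and $k''(x)$ is the variance of a Bernoulli variable with mean $\kappa e^x/m(x)$. Because $\kappa\ge1/2$, this variance decreases from $v$ on $[0,\infty)$. Hence, for $x>0$, the function $k$ is increasing and convex, $G(x)\ge1$, and $k(x)/x=\int_0^1k'(xu)\,du$ is concave with limit $1-\kappa$ at infinity. Note also that $v=(1-\rho^2)/4$ and $6/(\Gamma-1)=3/\rho-3$.

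\subsection{Reduction to a single score}

The first lemma is the recursion. Its proof starts from the Margulis--Russo formula for the derivative of the probability of an increasing event. For equal scores it reduces to the incomplete beta representation of the binomial tail, which \citet{zubkov} used to compare that tail with the normal one.

\begin{lemma}\label{lem:tilt}
Let $p=\Prob(X\ge z)$ and $p_i=\Prob(X\ge z\mid B_i=0)$. Then
\[
 1-p\ge(1-\kappa)\int_0^\infty e^{\theta z-K(\theta)}\sum_i\frac{q_i(p-p_i)}{m(q_i\theta)}\,d\theta.
\]
\end{lemma}

\begin{proof}
Let $t=z+\kappa\sum_jq_j$, $S_i=\sum_{j\ne i}q_jB_j$ and $E_i=\{t-q_i\le S_i<t\}$. Then $p-p_i=\kappa\Prob(E_i)$. Under $\Prob_\theta$, let the $B_i$ be independent with means $\kappa_i=\kappa e^{q_i\theta}/m(q_i\theta)$. The probability $f(\theta)=\Prob_\theta(X\ge z)$ is affine in each $\kappa_i$ with slope $\Prob_\theta(E_i)$, so
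\[
 f'(\theta)=\sum_i\frac{vq_ie^{q_i\theta}}{m(q_i\theta)^2}\,\Prob_\theta(E_i).
\]
On $E_i$, and for $\theta\ge0$, the likelihood ratio of $(B_j)_{j\ne i}$ satisfies
\[
 \frac{e^{\theta S_i}}{\prod_{j\ne i}m(q_j\theta)}\ge e^{\theta z-K(\theta)}e^{-q_i\theta}m(q_i\theta).
\]
Therefore $f'(\theta)\ge e^{\theta z-K(\theta)}\sum_ivq_i\Prob(E_i)/m(q_i\theta)$. Integrate over $\theta>0$, using $f(0)=p$ and $f\le1$.
\end{proof}

\begin{lemma}\label{lem:increment}
If $z\ge2$, $q>0$ and $\Delta=z^{-1}\log m(zq)$, then
\[
 \Pb(z)-\Pb(z+\Delta)\ge\kappa q\,\phi(z)\,e^{-\rho zq/2-k(zq)}.
\]
\end{lemma}

\begin{proof}
Apply $e^{-y-y^2/2}\ge1-y$ with $y=zu/2\ge u\ge0$. This gives
\[
 \frac{\Pb(z)-\Pb(z+\Delta)}{\phi(z)}=\int_0^\Delta e^{-zu-u^2/2}\,du
 \ge\int_0^\Delta\Big(1-\frac{zu}2\Big)e^{-zu/2}\,du=\Delta e^{-z\Delta/2}.
\]
Let $\xi=zq$ and $L=z\Delta\le\xi$. The identity $e^L-1=\kappa(e^\xi-1)$ can be written as $e^{L/2}\sinh(L/2)=\kappa e^{\xi/2}\sinh(\xi/2)$. Since $\sinh(y)/y$ increases for $y>0$, we get $Le^{-L/2}\ge\kappa\xi e^{\xi/2-L}$. Finally, $\xi/2-L=-\rho\xi/2-k(\xi)$.
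\end{proof}

\begin{proposition}\label{prop:reduce}
Let $z_0\ge\sqrt8$ and $C\ge1$. Suppose that for every $x>0$, with $G=G(x)$,
\begin{equation}\label{eq:H}
 \Big(\rho+\frac12\Big)x+\frac{vx^2}{G}\le\frac{z_0^2+2}{2}(G-1)-\frac98(G-1-\log G)+\log C.
\end{equation}
Then $\Prob(X\ge z)\le C\Pb(z)$ for all $z\ge z_0$, all $I$ and all scores.
\end{proposition}

\begin{proof}
Suppose not, and take a counterexample with the smallest $I$. Thus $p=\Prob(X\ge z)>C\Pb(z)$ for some $z\ge z_0$. Condition \eqref{eq:H} remains true with $z$ in place of $z_0$. Denote its left side by $\ell(x)=(\rho+1/2)x+2k(x)$.

\emph{Step 1: removing a pair.} If $I>1$, then $p_i$ is the tail probability of the standardized sum over the other pairs, at the deviate
\[
 \frac{z+\kappa q_i}{\sqrt{1-w_i}}\ge z+\kappa q_i+\frac{zvq_i^2}2\ge z+\Delta_i,\qquad \Delta_i=\frac{\log m(zq_i)}z>0.
\]
The second inequality uses $G\ge1$. By minimality, $p_i\le C\Pb(z+\Delta_i)$. This is also true if $I=1$, when $p_1=0$. Lemmas~\ref{lem:tilt} and~\ref{lem:increment} now yield
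\begin{equation}\label{eq:contra}
 \Phi(z)>1-p\ge C\sum_iw_i\,e^{-\rho zq_i/2-k(zq_i)}J_i,\qquad
 J_i=\phi(z)\int_0^\infty\frac{e^{\theta z-K(\theta)}}{m(q_i\theta)}\,d\theta.
\end{equation}
We show that the right side is at least $\Phi(z)$.

\emph{Step 2: a truncated normal variable.} Let $U$ have the $\mathrm N(z,1)$ distribution conditioned to be positive. Define
\[
 a=\E U=z+\frac{\phi(z)}{\Phi(z)},\qquad N=\E U^2=1+za,\qquad \tilde a=\frac Na=z+\frac1a.
\]
For $z\ge\sqrt8$ we have $2a(a-z)\le8z\phi(z)<1$. Together with $N\ge a^2$ and $a\ge z$, this gives
\begin{equation}\label{eq:moments}
 \tilde a^2\ge z^2+2,\qquad 1\le\tilde a/a\le1+z^{-2}\le9/8.
\end{equation}
The size-biased distribution of $U$ has mean $\tilde a$. Jensen's inequality for the concave function $k(x)/x$, under that distribution, gives
\begin{equation}\label{eq:jensen}
 \E\,k(yU)\le(a/\tilde a)\,k(y\tilde a),\qquad y>0.
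\end{equation}

\emph{Step 3: rescaling the integral.} Choose $c\ge1$ such that
\begin{equation}\label{eq:c}
 \sum_i\frac{w_i}{G(x_i)}=\frac1c,\qquad\text{where }x_i=cq_i\tilde a.
\end{equation}
To see that $c$ exists, note that $c\sum_iw_i/G(cq_i\tilde a)$ is continuous in $c$ and is at most $1$ at $c=1$. Its limit at infinity is $2(1-\kappa)\sum_iq_i/\tilde a$. This exceeds $1$, because $p>0$ forces $(1-\kappa)\sum_iq_i\ge z>\tilde a/2$.

The substitution $\theta=cu$ gives
\[
 J_i=c\,\Phi(z)\,\E\exp\big\{(c-1)zU+U^2/2-K(cU)-\log m(cq_iU)\big\}.
\]
By \eqref{eq:jensen} and \eqref{eq:c},
\[
 \E K(cU)\le\frac a{\tilde a}\sum_jk(x_j)=\frac{cN}2,\qquad
 \E\log m(cq_iU)\le\frac a{\tilde a}\{\kappa x_i+k(x_i)\}.
\]
Also $zq_i\le(a/\tilde a)x_i$, so monotonicity and convexity of $k$ give
\[
 \rho zq_i/2+k(zq_i)\le(a/\tilde a)\{\rho x_i/2+k(x_i)\}.
\]
Apply Jensen's inequality to the exponential in $J_i$, and use $za=N-1$ and $\kappa+\rho/2=\rho+1/2$. Then \eqref{eq:contra} implies
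\begin{equation}\label{eq:contra2}
 \Psi(1/c)>C\sum_iw_i\,e^{-(a/\tilde a)\ell(x_i)},\qquad\text{where }
 \Psi(g)=g\exp\Big\{-\frac{N-2}2\Big(\frac1g-1\Big)\Big\}.
\end{equation}

\emph{Step 4: convexity.} By \eqref{eq:moments} and \eqref{eq:H}, for $G=G(x)$,
\[
 -\frac{\tilde a}a\log\Psi(1/G)=\frac{\tilde a^2}2(G-1)-\frac{\tilde a}a(G-1-\log G)\ge\ell(x)-\log C.
\]
Since $a\le\tilde a$ and $C\ge1$, it follows that $\Psi(1/G(x))\le Ce^{-(a/\tilde a)\ell(x)}$. The function $\Psi$ is convex on $(0,\infty)$, because $ge^{-\nu/g}$ has second derivative $\nu^2g^{-3}e^{-\nu/g}$. By \eqref{eq:c},
\[
 \Psi(1/c)\le\sum_iw_i\Psi(1/G(x_i))\le C\sum_iw_i\,e^{-(a/\tilde a)\ell(x_i)},
\]
which contradicts \eqref{eq:contra2}.
\end{proof}

To verify \eqref{eq:H} we need a lower bound on $G$.

\begin{lemma}\label{lem:G}
Let $s=x/6>0$ and $b=(3-\rho)/2$. Then $G(x)\ge1+\eta$, where
\[
 \eta=2\rho s+\frac{bs^2}{1+s}.
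\]
\end{lemma}

\begin{proof}
Since $k'(y)=2v/\{\coth(y/2)+\rho\}$,
\[
 g(\rho):=\frac1{G(x)}=\frac4{x^2}\int_0^x\frac{dy}{\coth(y/2)+\rho}.
\]
This expression is defined for all $\rho\in[0,1]$. The Cauchy--Schwarz inequality gives $gg''\ge2(g')^2$, so $1/g$ is concave in $\rho$. As $\eta$ is affine in $\rho$, it suffices to check $\rho=0$ and $\rho=1$. We use
\[
 \sqrt{1+2y^2/3}\le y\coth y\le1+y^2/3,\qquad y>0.
\]
The upper bound follows by comparing the power series of $y\cosh y$ and $(1+y^2/3)\sinh y$. The lower bound is equivalent to $(1-y^2/3)\sinh^2y\le y^2$, which follows from $\sinh y\le ye^{y^2/6}$.

For $\rho=1$ we have $g=2(e^{-x}-1+x)/x^2$. The upper bound at $y=x/2$ is equivalent to $1-e^{-x}\ge x/(1+x/2+x^2/12)$. Hence
\[
 G\ge\frac{1+3s+3s^2}{1+s}=1+\eta.
\]

For $\rho=0$ we have $g=2\log\cosh(3s)/(9s^2)$. Integrating $\tanh y\le y/\sqrt{1+2y^2/3}$ gives $G\ge(1+\sqrt{1+6s^2})/2$, so $G(G-1)\ge3s^2/2$. If $s\le2$, then $\eta\le s$, so $(1+\eta)\eta\le3s^2/2$ and the claim follows. If $s\ge2$, then $\log\cosh y\le y$ gives $G\ge3s/2\ge1+\eta$.
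\end{proof}

The left side of \eqref{eq:H} decreases in $G$ and the right side increases in $G$. It is therefore enough to verify \eqref{eq:H} with $1+\eta$ in place of $G$. Set
\[
 \tau=\frac s{1+s},\qquad r=1-2\rho,\qquad V=9(1-\rho^2),\qquad d=\frac{1+\eta}{1+s}=1-r\tau+b\tau^2.
\]
Then $\eta=s(2\rho+b\tau)$, and the condition to be verified is
\begin{equation}\label{eq:H2}
 (6\rho+3)s+\frac{Vs\tau}d\le\frac{z_0^2+2}2\,\eta-\frac98\{\eta-\log(1+\eta)\}+\log C,\qquad s>0.
\end{equation}

\subsection{Proof of Theorem~\ref{thm:main}}

We verify \eqref{eq:H2} with $C=1$ and $z_0^2=5+3/\rho$. Let $\lambda=3+3/(2\rho)$, so that $(z_0^2+2)/2=\lambda+1/2$ and $2\rho\lambda=6\rho+3$. Since $\log(1+\eta)\ge2\eta/(2+\eta)$,
\[
 \frac98\{\eta-\log(1+\eta)\}-\frac\eta2\le\eta\,\frac{5\eta-8}{8(2+\eta)}\le\eta\Big(\frac\eta{3+\eta}\Big)^2\le\eta\tau^2.
\]
The middle inequality reduces to $3\eta(\eta-1)^2+72\ge0$, and the last one uses $\eta\le3s$. After cancelling $(6\rho+3)s$ in \eqref{eq:H2} and dividing by $s\tau$, it suffices to show that $V/d+2\rho\tau+b\tau^2\le b\lambda$. Because $2\tau\le1/2+2\tau^2$, this follows from
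\begin{equation}\label{eq:final}
 \frac Vd+\frac\rho2+\frac32(1+\rho)\tau^2\le b\lambda=\frac{51}4-\frac{21}2\rho+\frac{9r^2}{4\rho}.
\end{equation}
The quadratic $9\rho^2-11\rho+15/4$ has negative discriminant, so
\begin{equation}\label{eq:quad}
 V+\frac\rho2\le\frac{51}4-\frac{21}2\rho.
\end{equation}

Suppose first that $\rho\le1/2$. Then $b\ge5/4$, and $r\tau\le r^2/3+3\tau^2/4$ gives $d\ge(1-r^2/3)(1+\tau^2/2)$. Since $(1-y/3)(1+y/2)\ge1$ for $y\in[0,1]$,
\[
 1/d\le(1+r^2/2)(1-\tau^2/3)\le1+r^2/2-\tau^2/3.
\]
Moreover $V\le9$ and $V/3\ge3(1+\rho)/2$. The left side of \eqref{eq:final} is thus at most $V+\rho/2+9r^2/2$, and \eqref{eq:final} follows from \eqref{eq:quad}.

Suppose next that $\rho\ge1/2$. Then $d\ge1+\tau^2$, so $1/d\le1-\tau^2/2$. The resulting bound on the left side of \eqref{eq:final} is affine in $\tau^2\in[0,1]$, so we check the endpoints. The endpoint $\tau=0$ is covered by \eqref{eq:quad}. At $\tau=1$ the bound equals $6+2\rho-9\rho^2/2$. Using $1/\rho\ge1$, the right side of \eqref{eq:final} is at least $15-39\rho/2+9\rho^2$. The difference is $(27\rho^2-43\rho+18)/2$, which is positive because $43^2<4\cdot27\cdot18$.

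This proves \eqref{eq:final}, and Proposition~\ref{prop:reduce} gives the theorem. \qed

\subsection{Expansions for the sign test}\label{sec:signtest}

Let all scores equal $q=(Iv)^{-1/2}$, and let $y=q(j-I\kappa)>0$ for an integer $j\le I$. Then $\Prob(X\ge y)$ is the Beta$(j,I-j+1)$ distribution function at $\kappa$. Substituting $\kappa e^{q\theta}/m(q\theta)$ for the variable of integration gives
\begin{equation}\label{eq:beta}
 \Prob(X\ge y)=\frac{\int_{-\infty}^0e^{\theta y-\theta^2/2+h(\theta)}\,d\theta}{\int_{-\infty}^\infty e^{\theta y-\theta^2/2+h(\theta)}\,d\theta},\qquad
 h(\theta)=\frac{\theta^2}2-(I+1)k(q\theta)-\kappa q\theta.
\end{equation}
For $\kappa$ bounded away from $1$, Taylor's theorem gives, uniformly in $\theta$,
\begin{equation}\label{eq:taylor}
 h(\theta)=q\Big(\frac{\rho\theta^3}6-\kappa\theta\Big)+\frac{6v-1}{24}q^2\theta^4+O(q^2\theta^2+q^3|\theta|^5).
\end{equation}
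We consider two regimes:
\begin{enumerate}
\item[(i)] $y$ is fixed, $\kappa$ is bounded away from $1$, and $q\to0$;
\item[(ii)] $y\to\infty$, $\rho y^2\to\gamma\in[0,\infty)$ and $qy^3\to\zeta\in(0,\infty)$.
\end{enumerate}

Let $R=2y+\log(1/q)$. In both regimes $h\to0$ uniformly on $[-R,R]$. The exponent in \eqref{eq:beta} is concave, vanishes at $0$, and is at most $-R\log(1/q)/2+o(1)$ at $\pm R$. Hence $|\theta|>R$ contributes $O(q^2)$ to each integral, and the same is true if $h$ is replaced by $0$. Both integrals are at least of order $1/y$, so we may set $h=0$ outside $[-R,R]$. With $\Theta\sim\mathrm N(y,1)$, the expansion $e^h=1+h+O(h^2)$ yields
\[
 \frac{\Prob(X\ge y)}{\Pb(y)}=1+\E\{h(\Theta)\mid\Theta\le0\}-\E h(\Theta)+\epsilon,
\]
where $\epsilon=o(q)$ in regime (i) and $\epsilon=o(y^{-2})$ in regime (ii).

In regime (i), the covariances of $1_{\Theta\le0}$ with $\Theta$ and $\Theta^3$ are $-\phi(y)$ and $-(y^2+2)\phi(y)$. Therefore
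\begin{equation}\label{eq:regime1}
 \Prob(X\ge y)=\Pb(y)+\frac{q\phi(y)}6\{3-\rho(y^2-1)+o(1)\},
\end{equation}
in agreement with the lattice expansion of \citet{esseen}.

In regime (ii), eventually $R\le3y$, and \eqref{eq:taylor} shows that
\[
 y^2h(yu)=\zeta(\gamma u^3/6-u/2)+\zeta^2u^4/48+o(1)
\]
uniformly for $|yu|\le R$. The ratio $\Theta/y$ tends in probability to $1$, and to $0$ conditionally on $\Theta\le0$. Therefore
\begin{equation}\label{eq:regime2}
 \frac{\Prob(X\ge y)}{\Pb(y)}=1+\frac1{y^2}\Big\{\frac{\zeta(3-\gamma)}6-\frac{\zeta^2}{48}+o(1)\Big\}.
\end{equation}

\subsection{Proof of Theorem~\ref{thm:sharp}}

All quantities are computed at $\kappa=\hat\kappa$, where the observed deviate equals $z$. The condition $z^2<4+6/(\Gamma-1)$ says that the limit of $3-\rho(z^2-1)$ is positive. Part (b) thus follows from \eqref{eq:sign} and \eqref{eq:regime1} with $y=z$.

For part (a), let $\beta=\sum_iw_iq_i$. Then $\beta\le\max_iq_i\to0$ and $\E X^3=-\rho\beta$. Fix $\delta>0$ and set $\varepsilon=(1+\delta)\beta$. Let $\varphi=\prod_j\varphi_j$ be the characteristic function of $X$, with one factor for each summand. Let $\nu$ be the signed measure with density $\phi(x)\{1-\rho\beta(x^3-3x)/6\}$. Its Fourier transform is $\hat\nu(\omega)=e^{-\omega^2/2}\{1-\rho\beta(\mathrm i\omega)^3/6\}$. We first show that
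\begin{equation}\label{eq:fourier}
 \int_{|\omega|\le2\pi/\varepsilon}\frac{|\varphi(\omega)-\hat\nu(\omega)|}{|\omega|}\,d\omega=o(\beta).
\end{equation}

By Markov's inequality, the indices with $q_j\le(1+\delta/2)\beta$ have total weight $\sum w_j\ge\delta/(2+\delta)$. For these indices, $|q_j\omega|\le2\pi(1+\delta/2)/(1+\delta)$ on the range of integration. On that range, therefore,
\[
 \sum_jv(1-\cos q_j\omega)\ge c_\delta\,\omega^2
\]
for some $c_\delta>0$. Both $|\varphi_j(\omega)|$ and $e^{-w_j\omega^2/2}$ are at most $\exp\{-v(1-\cos q_j\omega)\}$, and the latter quantity is at least $e^{-1/2}$. Also $\varphi_j(\omega)-e^{-w_j\omega^2/2}=O(w_jq_j|\omega|^3)$, since the first two moments agree. Telescoping the product shows that the integrand in \eqref{eq:fourier} is $O(\beta\omega^2e^{-c_\delta\omega^2})$. For fixed $\omega$, expanding $\log\varphi$ gives $\varphi-\hat\nu=O(\beta\max_jq_j)=o(\beta)$. Dominated convergence proves \eqref{eq:fourier}.

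We now use Beurling's majorant \citep{vaaler}. This is a smooth function $M\ge1_{[0,\infty)}$ with limits $0$ and $1$ at $-\infty$ and $\infty$, such that $\int(M-1_{[0,\infty)})=1/2$ and $M'$ is integrable with Fourier transform supported in $[-2\pi,2\pi]$. Integration by parts and Parseval's identity bound
\[
 \Big|\E M\Big(\frac{X-z}\varepsilon\Big)-\int M\Big(\frac{x-z}\varepsilon\Big)\,\nu(dx)\Big|
\]
by $\|M'\|_1/(2\pi)$ times the integral in \eqref{eq:fourier}. The density of $\nu$ converges uniformly to $\phi$, so
\[
 \int M\Big(\frac{x-z}\varepsilon\Big)\,\nu(dx)=\nu[z,\infty)+\frac\varepsilon2\phi(z)+o(\varepsilon).
\]
Since $\nu[z,\infty)=\alpha-\rho\beta(z^2-1)\phi(z)/6$, we obtain
\[
 \Prob(X\ge z)\le\alpha+\frac{\beta\phi(z)}6\{3(1+\delta)-\rho(z^2-1)+o(1)\}.
\]
Under the condition of (a), the expression in braces is eventually negative if $\delta$ is small enough. The conclusion follows from \eqref{eq:sign}. \qed

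\subsection{Proof of Theorem~\ref{thm:window}}

If $\rho z^2\ge4$ and $z^2\ge20$, then $z^2\ge5+3/\rho$, and Theorem~\ref{thm:main} gives $C_\Gamma(z)=1$. We may therefore assume $\rho z^2\le4$.

For the upper bound, apply \eqref{eq:H2} with $z_0=z$. Use $\log(1+\eta)\ge0$, $V\le9$ and $d\ge1-\tau+\tau^2\ge3/4$. The condition then holds provided that, for all $s>0$,
\[
 \log C\ge a_1s-\frac{a_2s^2}{1+s}=\frac{a_1s-(a_2-a_1)s^2}{1+s},
\]
where
\[
 a_1=3-\rho z^2+\frac{25}4\rho,\qquad a_2=b\Big(\frac{z^2}2-\frac18\Big)-12.
\]
When $a_2>a_1$, Proposition~\ref{prop:reduce} thus gives
\[
 \log C_\Gamma(z)\le\frac{(a_1)_+^2}{4(a_2-a_1)}.
\]
Uniformly for $\rho z^2\le4$, we have $a_1=3-\rho z^2+O(z^{-2})$ and $4(a_2-a_1)=3z^2+O(1)$. This proves the asymptotic upper bound. For $\rho=0$ and $z^2>21$, the displayed bound equals $3/(z^2-81/4)$, which proves the explicit inequality.

For the lower bound, it suffices by compactness to consider sequences with $z\to\infty$ and $\rho z^2\to\gamma\in[0,4]$. If $\gamma\ge3$, use $C_\Gamma(z)\ge1$. If $\gamma<3$, use the sign test with $I$ chosen so that $qz^3\to\zeta=4(3-\gamma)$. Let $y\in[z,z+q]$ be the smallest attainable deviate that is at least $z$. Then \eqref{eq:regime2} gives
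\[
 C_\Gamma(z)\ge\frac{\Prob(X\ge y)}{\Pb(y)}=1+\frac{(3-\gamma)^2+o(1)}{3z^2},
\]
which matches the upper bound. \qed

\end{document}
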